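# Sharp Convergence Rates of Mallows Weights for Distributed Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that each of $K$ machines computes Mallows model averaging weights for nested linear models from $n$ observations. Zhang, Liu and Zou (2023) bounded the mean squared distance from the average of these weights to the risk-optimal weights. For fixed candidate models their bound is $O(1/(Kn)+1/n^2)$. We improve it to $O(1/(Kn^{\kappa})+1/n^3)$, where $\kappa\ge 5/3$ is an explicit function of the available moments. The result allows diverging dimensions and numbers of models, weakens their growth condition, and does not require the optimal weights to be interior. A matching lower bound shows that our finite-sample rate is sharp in the sample size, the signal strength, the block size and the numbers of machines and models. For a fixed distribution with enough moments and ordered signal strengths, the exact rate is $1/(Kn^3)+1/n^4$ if there are no ties, and $1/n^3$ for every $K$ otherwise. Finally, averaging the local criteria costs the same communication as averaging the weights, and it attains the minimax rate $1/(Kn^3)$ for every $K\ge2$ under fourth moments.

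**Keywords:** convergence rate, distributed data, isotonic regression, Mallows criterion, minimax rate, model averaging.

## 1. Introduction

When data are stored on many machines, the cheapest way to estimate a parameter is to estimate it locally and average the results. For a regular M-estimator computed on $K$ machines with $n$ observations each, the average has mean squared error $O(1/(Kn)+1/n^2)$ (Zhang, Duchi and Wainwright, 2013; Rosenblatt and Nadler, 2016). The second term comes from the local bias, which averaging does not remove (see also Shamir et al., 2014).

Model averaging combines the fits of several candidate models, and the Mallows criterion of Hansen (2007) is a standard way to choose the weights. The loss and risk of the resulting fit have been studied by Wan et al. (2010), Peng et al. (2025) and Peng (2026), among others. Model averaging procedures for distributed data appear in Fang et al. (2018), Zhang, Liu and Zou (2023), Xia et al. (2025) and Zhang, Chen and Xing (2025).

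Less is known about the weights themselves. Liu (2015) found their limit law under local misspecification, and Liao and Zou (2020) proved their consistency. Zhang and Liu (2019) showed that underfitted nested models receive weights of order $O_P(1/n)$. For nested models the criterion becomes diagonal in the cumulative weights (Hansen, 2014), and minimizing it is an isotonic regression problem (Chen et al., 2023). Peng (2024) and Cui and Yang (2026) use the same structure to describe the oracle risk. We borrow this reduction from these papers.

The closest earlier result is Theorem 1 of Zhang, Liu and Zou (2023), hereafter ZLZ. Consider $S$ nested models, the largest of dimension $p_S$. Let $\bar w$ be the average of the local Mallows weights and $w^*$ the risk-optimal weight vector. Assuming that $w^*$ is interior to the simplex, their theorem states that

$$
\mathbf E\|\bar w-w^*\|^2=O\left(\frac{S^2p_S(S+\sigma_n^2)}{Kn\bar\lambda^2}\right)+O\left(\frac{S^4p_S^2(S+\sigma_n^2)}{n^2\bar\lambda^4}\right).\tag{1}
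$$

Here $\bar\lambda$ measures the curvature of the limiting risk and $\sigma_n^2$ controls the approximation errors. We know of no sharper bound for this quantity and of no lower bound.

This paper makes three contributions.

First, we replace (1) by a finite-sample bound (Theorem 1). Under the conditions of ZLZ, with interiority dropped, it is always of smaller order than (1) (Corollary 1). The new bound is sharp, even when $w^*$ is interior (Theorem 2).

Second, we find the exact rate for a fixed distribution (Theorem 3). It is either $1/(Kn^3)+1/n^4$ or $1/n^3$. In the latter case, additional machines do not improve the order of the error.

Third, we show that minimizing the average of the local criteria is minimax rate optimal among all estimators based on the full data (Theorem 4).

Three tools drive the upper bounds. They are a Lipschitz estimate for the weights as a function of the reductions in residual sum of squares, a variance bound for these reductions, and a bound on their lower tails. None needs an eigenvalue condition on the design.

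Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2. Model Averaging Based on Distributed Data

### 2.1 Model averaging on one machine

We observe $N=Kn$ independent copies of $(y,x)$, where $x=(x_1,x_2,\dots)$ has square integrable coordinates and

$$
y=\mu+e,\qquad \mu=\sum_{j\ge1}\theta_jx_j,\qquad \mathbf E\mu^2<\infty,\qquad \mathbf E(e\mid x)=0,\qquad \mathbf E(e^2\mid x)=\sigma^2>0 .
$$

As in the proofs of ZLZ, $\sigma^2$ is treated as known. There are $S\ge2$ candidate models. Model $s$ uses the first $p_s$ regressors, with $0=p_0<p_1<\dots<p_S$. Put $d_s=p_s-p_{s-1}$ and $d=\max_sd_s$, so that $d\le p_S\le Sd$.

Machine $k$ holds a response vector $Y_k\in\mathbb R^n$ with conditional mean $\boldsymbol\mu_k$. Its design matrices $X_{k,s}$ are assumed to have full column rank almost surely. Let $P_{k,s}$ be the projection on the columns of $X_{k,s}$. For $w$ in the simplex $Q=\{w\in[0,1]^S:\sum_sw_s=1\}$, the Mallows criterion and the risk are

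$$
\mathcal C_k(w)=\frac1n\Big\|Y_k-\sum_sw_sP_{k,s}Y_k\Big\|^2+\frac{2\sigma^2}n\sum_sw_sp_s,\qquad
R(w)=\frac1n\mathbf E\Big\|\sum_sw_sP_{1,s}Y_1-\boldsymbol\mu_1\Big\|^2 .
$$

Their minimizers over $Q$ are denoted by $\hat w_k$ and $w^*$. Note that $\mathbf E\,\mathcal C_k(w)=R(w)+\sigma^2$.

### 2.2 Aggregation across machines

We study the *averaged weights* of ZLZ and the *pooled weights*,

$$
\bar w=\frac1K\sum_{k=1}^K\hat w_k,\qquad \tilde w=\operatorname*{argmin}_{w\in Q}\frac1K\sum_{k=1}^K\mathcal C_k(w).
$$

Adding local quadratic criteria is a familiar device; compare Lin and Xi (2011). What is new here is its analysis.

For $2\le s\le S$, define

$$
T_{k,s}=\|(P_{k,s}-P_{k,s-1})Y_k\|^2,\qquad t_s=\mathbf ET_{k,s},\qquad u_s=w_1+\dots+w_{s-1}.
$$

We have $\sum_sw_sP_{k,s}=P_{k,S}-\sum_{s\ge2}u_s(P_{k,s}-P_{k,s-1})$, and the differences are mutually orthogonal projections. Hence $n\mathcal C_k(w)$ equals $F_{T_k}(u)$ plus a term free of $w$, where

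$$
F_z(u)=\sum_{s=2}^S(z_su_s^2-2\sigma^2d_su_s),\qquad 0\le u_2\le\dots\le u_S\le1 .
$$

For $z\in[0,\infty)^{S-1}$, the function $F_z$ has a unique minimizer $U(z)$ on this set. Indeed, strict convexity determines the coordinates with $z_s>0$, and the other coordinates are as large as the constraints allow. Put $W_s(z)=U_{s+1}(z)-U_s(z)$, with $U_1=0$ and $U_{S+1}=1$. Then

$$
\hat w_k=W(T_k),\qquad w^*=W(t),\qquad \tilde w=W(\bar T),\qquad\text{where }\bar T=\frac1K\sum_kT_k.\tag{2}
$$

Both aggregates therefore need a single message of $S-1$ numbers from each machine.

## 3. Theoretical Results

Let $\mathcal F_s$ be the $\sigma$-field generated by $x_1,\dots,x_{p_s}$. Let $f_s$ be the $L_2$ projection of $\mu$ on the linear span of these regressors. Write

$$
r_s=y-f_s,\qquad g_s=f_s-f_{s-1},\qquad a_s=\mathbf Eg_s^2,
$$

the last two for $s\ge2$. Thus $a_s$ is the signal gained by adding block $s$.

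Fix moment orders $q\ge b\ge4$ and put

$$
\nu=\frac{qb}{q+b-2}\in[8/3,\,b),\qquad \omega_s=\mathbf E(|r_s|^b\mid\mathcal F_s).
$$

The letters $c$ and $C$ denote positive constants that depend only on $q$ and $b$. The same holds for $C_0$, $\tau_0$ and $C_1$, which are chosen sufficiently large in this order.

### 3.1 Convergence of the averaged weights

The numbers $\lambda>0$, $\tau>0$ and $\zeta\ge0$ in the following conditions may depend on $n$. So may the candidate models and the distribution.

**Condition 1** We have $a_s\ge\lambda$ for $s\ge2$. For all $s$, almost surely, $\mathbf E(r_s^2\mid\mathcal F_s)\le\tau^2$ and $|\mathbf E(r_s\mid\mathcal F_s)|\le\zeta$.

**Condition 2** For $s\ge2$, $\ \mathbf E|g_s|^q\le\tau^{q-2}a_s$ and $\mathbf E[\omega_s1\{\omega_s>\tau^b\}]\le\tau^{b-2}a_s$.

**Condition 3** The effective sample size $L=n\lambda/\tau^2$ satisfies $L\ge C_0Sd$, and $\lambda\ge C_0\zeta^2$.

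**Remark 1** Condition 2 holds for large $\tau$ whenever the $g_s$ have $q$ moments and the $r_s$ have $b$ moments. The number $\zeta$ measures how far $\mathbf E(y\mid\mathcal F_s)$ is from being linear. It is zero for centered regressors that are independent or jointly Gaussian. Condition 1 implies $\sigma\le\tau$.

For comparison, ZLZ take the distribution of $(y,x)$ as fixed and assume the following.

- **(Z1)** All entries of $w^*$ are positive.
- **(Z2)** $\mathbf Ee^4<\infty$, and for some $\eta\ge2$ the moments of order $\eta+2$ of $f_s$ and of $\sum_{j\le p_s}\theta_jx_j$ are uniformly bounded.
- **(Z3)** Let $\delta\in\mathbb R^n$ hold the values of $\mu-f_s$ on machine 1. The largest eigenvalues of $\mathbf E(\delta\delta^T\mid X_{1,s})$ and $n^{-1}\mathbf E(\|\delta\|^2\delta\delta^T\mid X_{1,s})$ sum to at most $\sigma_n^2$ almost surely, where $\sigma_n$ is bounded away from zero.
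- **(Z4)** $S^2p_S\sigma_n^2=o(n\bar\lambda^2)$, where $\bar\lambda$ is the least eigenvalue of the Hessian of $\mathbf E(\mu-\sum_sw_sf_s)^2$ in $(w_1,\dots,w_{S-1})$.

Corollary 1 below shows that (Z2)–(Z4) imply Conditions 1–3 for large $n$.

Our bounds involve the two quantities

$$
\Gamma=\frac{\sigma^4(\tau^2+n\zeta^2)Sd^2}{(n\lambda)^3},\qquad
\psi=L^{1-\nu}+\Big(\frac{\zeta^2}\lambda\Big)^{b/2}L^{1-b/2}.
$$

**Theorem 1** *Under Conditions 1–3, for every $K\ge1$,*

$$
\mathbf E\|\bar w-w^*\|^2\le C\Big(\Gamma+\frac\psi K+\psi^2\Big).\tag{3}
$$

*In particular, if $n\zeta^2\le\tau^2$, then*

$$
\mathbf E\|\bar w-w^*\|^2\le C\left(\frac{Sd^2}{L^3}+\frac1{KL^{\nu-1}}\right).\tag{4}
$$

*If $\omega_s\le\tau^b$ almost surely for all $s\ge2$, both bounds hold with $\nu$ replaced by $b$. The second term of (4) can then be omitted.*

**Corollary 1** *Assume (Z2)–(Z4), and put $\lambda=\min_{s\ge2}a_s$ and $\varepsilon_n=\sigma_n/(n\lambda^2)$. Then $\lambda/2\le\bar\lambda\le2\lambda$ and, uniformly in $K$,*

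$$
\mathbf E\|\bar w-w^*\|^2=O\Big(\frac{Sd^2\varepsilon_n^2}n\Big)+o\Big(\frac{\varepsilon_n}K+\varepsilon_n^2\Big).\tag{5}
$$

*This is of smaller order than the bound (1). If also $\sigma_n=O(1)$, then with $\kappa=3-8/(\eta+4)\ge5/3$,*

$$
\mathbf E\|\bar w-w^*\|^2=O\left(\frac{Sd^2}{n^3\lambda^4}+\frac1{K(n\lambda^2)^\kappa}+\frac1{(n\lambda^2)^{2\kappa}}\right).\tag{6}
$$

*For fixed candidate models, (6) is $O(1/(Kn^\kappa)+1/n^3)$.*

**Proof** Both results are proved in Appendix B. ■

**Remark 2** Let $w^\circ=(0,\dots,0,1)$. Lemmas 1 and 4 give $\|w^\circ-w^*\|^2\le C\sigma^4d^2/(n\lambda)^2$. So the constant vector $w^\circ$, which ignores the data, already satisfies (1). To show that the Mallows weights learn the small entries of $w^*$, one needs a bound that is $o(n^{-2})$ for fixed models. Bound (6) gives this for every $K$ when $\eta>4$, and for every $\eta\ge2$ when $K/n^{1/3}\to\infty$.

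### 3.2 Sharpness of the bound

Take $p_s=sd$ and $\sigma=1$. Write $\Lambda=n\lambda$, and suppose that

$$
S\ge3,\qquad S\lambda\le1,\qquad \Lambda\ge C_1S(S+d).\tag{7}
$$

Let $\mathcal P$ be the class of distributions in Section 2.1 that satisfy (Z1), and satisfy Conditions 1 and 2 with this $\lambda$, with $\tau=\tau_0$ and with $\zeta=0$.

**Theorem 2** *Under (7), for every $K\ge1$,*

$$
\sup_{\mathcal P}\mathbf E\|\bar w-w^*\|^2\asymp\frac{Sd^2}{\Lambda^3}+\frac1{K\Lambda^{\nu-1}},
$$

*with constants depending only on $q$ and $b$. The first term is attained by Gaussian regressors and Gaussian errors.*

**Proof** Given in Appendix B. ■

**Remark 3** The requirement $S\lambda\le1$ is a normalization, because $\sum_sa_s\le\tau^2$ always holds. For bounded $\lambda$, the last requirement in (7) is weaker than (Z4).

Now fix $S,d,\lambda$, and take $b=4$ and $q=\eta+2$. The distributions built in the proof vary with $n$, but they satisfy (Z1)–(Z4) with constants free of $n$. Hence neither exponent in $1/(Kn^\kappa)+1/n^3$ can be improved uniformly under the conditions of ZLZ.

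### 3.3 Exact rates for a fixed distribution

**Theorem 3** *Fix the distribution and the candidate models. Suppose that Conditions 1 and 2 hold with $\zeta=0$, and that either $\nu\ge4$ or all $\omega_s$ are bounded. Suppose also that*

$$
a_2/d_2\ge a_3/d_3\ge\dots\ge a_S/d_S.\tag{8}
$$

*Then, for all large $n$ and all $K\ge1$,*

$$
\mathbf E\|\bar w-w^*\|^2\asymp
\begin{cases}
\dfrac1{Kn^3}+\dfrac1{n^4}&\text{if all inequalities in (8) are strict},\\[2mm]
\dfrac1{n^3}&\text{otherwise},
\end{cases}
$$

*with constants free of $n$ and $K$.*

**Proof** Given in Appendix B. ■

**Remark 4** The ordering (8) is necessary for (Z1) to hold for all large $n$. Indeed, (Z1) forces $t_s/d_s$ to decrease, and the proof shows that $t_s=na_s+O(1)$.

The moment assumptions hold for centered Gaussian regressors if the error has more than four moments. They also hold if the error has four moments and is independent of $x$. For these designs, Corollary 1 of ZLZ gives $O(1/(Kn)+1/n^2)$.

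### 3.4 Minimaxity of the pooled weights

**Theorem 4** *Under Conditions 1–3, for every $K\ge2$,*

$$
\mathbf E\|\tilde w-w^*\|^2\le C\Big(\frac\Gamma K+2^{-K}\psi^2\Big).\tag{9}
$$

*If $n\zeta^2\le\tau^2$, the right side is at most $CSd^2/(KL^3)$. Moreover, under (7), for every $K\ge2$,*

$$
\inf_{\check w}\sup_{\mathcal P}\mathbf E\|\check w-w^*\|^2\asymp\sup_{\mathcal P}\mathbf E\|\tilde w-w^*\|^2\asymp\frac{Sd^2}{K\Lambda^3},
$$

*where the infimum is over all estimators based on the $N$ observations.*

**Proof** Given in Appendix B. ■

**Remark 5** By Theorems 2 and 4, the worst-case error of $\bar w$ exceeds the minimax risk by a factor of order at least $K$. Pooling removes this loss. It also removes the effect of heavy tails, and two machines suffice for that.

## 4. Concluding Remarks

For nested models with enough moments, the optimal weights lie at distance of order $1/n$ from a vertex of the simplex, and the local Mallows weights fluctuate around them on the scale $n^{-3/2}$. Averaging the weights cannot remove the bias created by nearly tied blocks. Averaging the criteria attains the minimax rate.

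The results have three limitations. They treat $\sigma^2$ as known. The lower bounds are proved for equal block sizes in the range (7). The target $w^*$ is that of ZLZ, namely the best weight vector for fits based on $n$ observations, so we make no claim about the best weights for full-sample fits.

## Appendices

Appendix A contains five lemmas, and Appendix B derives the results of Section 3 from them. We use the following standard inequalities.

For independent centered variables $\xi_i$, $k\ge2$ and $x>0$, the inequalities of Rosenthal (1970) and of Fuk and Nagaev (see Nagaev, 1979) are

$$
\mathbf E\Big|\sum\xi_i\Big|^k\le C_k\Big\{\Big(\sum\mathbf E\xi_i^2\Big)^{k/2}+\sum\mathbf E|\xi_i|^k\Big\},
$$

$$
\mathbf P\Big(\Big|\sum\xi_i\Big|\ge x\Big)\le\frac{C_k}{x^k}\sum\mathbf E|\xi_i|^k+2\exp\Big(-\frac{c_kx^2}{\sum\mathbf E\xi_i^2}\Big),
$$

with constants depending only on $k$.

The Efron–Stein inequality states that $\operatorname{Var}\Phi\le\sum_j\mathbf E(\Phi-\Phi_j)^2$ whenever $\Phi$ is a function of independent variables and $\Phi_j$ is a function of all but the $j$th (Boucheron et al., 2013, Chapter 3).

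The least singular value of an $m\times d$ standard Gaussian matrix, $m\ge d$, is at least $\sqrt m-\sqrt d-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001).

## Appendix A. Lemmas and Proofs

For a set $I$ of indices, write $z_I=\sum_{s\in I}z_s$, and likewise $d_I$ and $m_I$. A positive number divided by zero is read as $\infty$. In Lemmas 1 and 2, the numbers $m_2,\dots,m_S$ satisfy $m_s\ge m_0\ge\sigma^2Sd$.

**Lemma 1**

*(i) On each maximal interval $I$ on which $U(z)$ is constant, its value is $\min(1,\sigma^2d_I/z_I)$. Also, $U_S(z)\ge\min(1,\sigma^2d_S/z_S)$ and $\|W(z)-w^\circ\|\le\sqrt2\,U_S(z)$.*

*(ii) Let $2\le s<S$ and $x\le x'\le1$. If $\sigma^2d_i/z_i\le x$ for all $i\le s$ and $\sigma^2d_j/z_j\ge x'$ for all $j>s$, then $W_s(z)\ge x'-x$.*

*(iii) If $z_s,z_s'\ge m_s$ for all $s$, then*

$$
\|W(z)-W(z')\|^2\le\frac{4\sigma^4d^2}{m_0^3}\sum_{s=2}^S\frac{(z_s-z_s')^2}{m_s}.
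$$

**Proof** (i) The common value $x$ on $I$ can be raised slightly unless $x=1$, and lowered slightly unless $x=0$. The derivative of $F_z$ in this direction is $2(z_Ix-\sigma^2d_I)$, which is negative at $x=0$. This gives the formula. Raising $u_S$ alone gives the lower bound on $U_S$. Finally, $\|W-w^\circ\|^2=\sum_{s<S}W_s^2+U_S^2\le2U_S^2$.

(ii) Replace $u_i$ by $\min(u_i,x)$ for $i\le s$, and $u_j$ by $\max(u_j,x')$ for $j>s$. This preserves feasibility and increases no term of $F_z$. By uniqueness, $U_s\le x$ and $U_{s+1}\ge x'$.

(iii) Put $z(\vartheta)=z+\vartheta\dot z$ for $0\le\vartheta\le1$, where $\dot z=z'-z$. The path $u(\vartheta)=U(z(\vartheta))$ is continuous, because it is the unique minimizer of a jointly continuous function on a compact set.

Since $m_0>\sigma^2d$, the truncation at 1 in (i) is inactive. So at each $\vartheta$ the path agrees with one of finitely many rational functions, one for each partition into intervals. Distinct rational functions agree at only finitely many points. Hence $[0,1]$ splits into finitely many intervals, on each of which one partition describes the path.

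On a block $I$ of that partition, the derivative of each coordinate is $-\sigma^2d_I\dot z_I/z_I(\vartheta)^2$. By the Cauchy–Schwarz inequality, $\dot z_I^2\le m_I\sum_{s\in I}\dot z_s^2/m_s$. Therefore

$$
\sum_{s\in I}\dot u_s^2\le\frac{|I|\sigma^4d_I^2}{m_I^3}\sum_{s\in I}\frac{\dot z_s^2}{m_s}\le\frac{\sigma^4d^2}{m_0^3}\sum_{s\in I}\frac{\dot z_s^2}{m_s}.
$$

Sum over the blocks, integrate $\|\dot u\|$ over $[0,1]$, and use $\|W(z)-W(z')\|\le2\|U(z)-U(z')\|$. ■

The next lemma handles small coordinates without the factor $S$ that a union bound would cost.

**Lemma 2** *Let $Z$ be a random vector in $[0,\infty)^{S-1}$ with mean $t$. Suppose that $t_s\ge m_s$, $\operatorname{Var}Z_s\le Vm_s$ and $\mathbf P(Z_s<m_s)\le\varrho$ for all $s$. Put $Z_s'=\max(Z_s,m_s)$, $\Delta_1=W(Z')-W(t)$ and $\Delta_2=W(Z)-W(Z')$. Then*

$$
\mathbf E\|\Delta_1\|^2\le4\sigma^4VSd^2/m_0^3,\qquad \|\Delta_2\|\le\sqrt2,\qquad \mathbf E\|\Delta_2\|\le6\varrho .
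$$

**Proof** The first bound follows from Lemma 1(iii), since $|Z_s'-t_s|\le|Z_s-t_s|$. The second holds because $Q$ has diameter $\sqrt2$.

Let $J$ be the number of indices with $Z_s<m_s$. If $J=0$, then $\Delta_2=0$. Suppose that $J\ge1$ and $Z_S\ge m_S$. An interval $I$ containing $S$ then has at least $\max(1,|I|-J)\ge|I|/(1+J)$ indices with $Z_s\ge m_0$. Lemma 1(i) gives

$$
U_S(Z)\le(1+J)\sigma^2d/m_0\le2J/S,\qquad U_S(Z')\le1/S,
$$

so $\|\Delta_2\|\le3\sqrt2J/S$. Consequently,

$$
\mathbf E\|\Delta_2\|\le\sqrt2\,\mathbf P(Z_S<m_S)+3\sqrt2\,\mathbf EJ/S\le6\varrho.\qquad\blacksquare
$$

Lemmas 3 and 4 concern one machine, whose index we drop, and one $s\ge2$. In their proofs we divide $y$ by $\tau$, so that $\tau=1$. Write

$$
a=a_s,\qquad \ell=na,\qquad P=P_{s-1},\qquad D=P_s-P_{s-1}.
$$

Condition 3 gives $\ell\ge L\ge C_0p_S$ and $n\zeta^2\le\ell/C_0$. Hölder's inequality and Condition 2 give $\mathbf E|g_s|^k\le a$ for $2\le k\le q$.

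Let $g,r\in\mathbb R^n$ hold the sample values of $g_s$ and $r_s$, and let $\omega_{(i)}$ be the value of $\omega_s$ at observation $i$. Decompose

$$
g=\bar g+\xi,\quad \bar g=\mathbf E(g\mid X_{s-1}),\qquad r=h+\epsilon,\quad h=\mathbf E(r\mid X_s).
$$

Since $g_s=r_{s-1}-r_s$, Condition 1 gives $|\bar g_i|\le2\zeta$ and $|h_i|\le\zeta$. Given $X_{s-1}$, the $\xi_i$ are independent and centered, with variances at most 4. Given $X_s$, the $\epsilon_i$ are independent and centered, with variances at most 1 and $\mathbf E(|\epsilon_i|^b\mid X_s)\le2^b\omega_{(i)}$.

Finally, put $v=(I_n-P)g=Dg$. Then $DY=v+Dr$, so

$$
T_s=\|g\|^2-\|Pg\|^2+2v^Tr+\|Dr\|^2.\tag{10}
$$

**Lemma 3** *Under Conditions 1–3, $\operatorname{Var}T_s\le Cna_s(\tau^2+n\zeta^2)$.*

**Proof** We bound the variance of each term of (10). First,

$$
\operatorname{Var}\|g\|^2\le n\mathbf Eg_s^4\le\ell,\qquad
\mathbf E(v^Tr)^2\le\mathbf E\{\|v\|^2(1+\|h\|^2)\}\le\ell(1+n\zeta^2).
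$$

Next, $\|Pg\|^2-\xi^TP\xi=2\bar g^TP\xi+\|P\bar g\|^2$ has second moment at most $C(n\zeta^2+n^2\zeta^4)\le C\ell n\zeta^2$. The same bound holds for $\|Dr\|^2-\epsilon^TD\epsilon$. It remains to show that $\xi^TP\xi$ and $\epsilon^TD\epsilon$ have variances at most $C\ell$.

The variance formula for a quadratic form gives

$$
\mathbf E\operatorname{Var}(\xi^TP\xi\mid X_{s-1})\le\sum_i\mathbf E\xi_i^4+32p_S\le C\ell .
$$

Also, $\mathbf E(\epsilon_i^4\mid X_s)\le16(1+\omega_{(i)}1\{\omega_{(i)}>1\})$, $D_{ii}\le1$ and $\sum_{i,j}D_{ij}^2\le d$. By Condition 2,

$$
\mathbf E\operatorname{Var}(\epsilon^TD\epsilon\mid X_s)\le16(d+\ell)+2d\le C\ell .
$$

Each of the two conditional means is a sum $\Phi=\sum_i\Pi_{ii}\beta_i$ or a difference of two such sums. Here $\Pi$ is $P_{s-1}$ or $P_s$, and $\beta_i\in[0,4]$ depends only on observation $i$. Let $\Phi_j$ be the same sum computed after deleting observation $j$.

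If $\Pi_{jj}<1$, the Sherman–Morrison formula shows that this deletion raises $\Pi_{ii}$ by $\Pi_{ij}^2/(1-\Pi_{jj})$. These increments sum over $i\ne j$ to $\Pi_{jj}$. If $\Pi_{jj}=1$, the other diagonal entries do not change. In both cases $|\Phi-\Phi_j|\le4\Pi_{jj}$. The Efron–Stein inequality gives $\operatorname{Var}\Phi\le16p_S\le C\ell$. ■

**Lemma 4** *Under Conditions 1–3,*

$$
\mathbf P(T_s<na_s/128)\le C\psi\le1/16,
$$

*and hence $t_s\ge na_s/256$. If $\omega_s\le\tau^b$ almost surely, then $\nu$ may be replaced by $b$ in $\psi$.*

**Proof** *Step 1: the vector $v$ is rarely short.* Given $X_{s-1}$, draw an independent copy $g'$ of $g$, one observation at a time. Put $\phi=g-g'$. Then

$$
\mathbf E\phi_i^2\ge2(a-4\zeta^2)\ge a,\qquad \mathbf E\phi_i^4\le16a .
$$

So the i.i.d. variables $\phi_i^21\{\phi_i^2\le32\}$ lie in $[0,32]$ and have mean at least $a/2$. Let $\phi'$ be the subvector of $\phi$ formed by the entries with $\phi_i^2\le32$. The Chernoff bound gives

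$$
\mathbf P(\|\phi'\|^2\le\ell/4)\le e^{-\ell/512}.
$$

Let $P'$ project on the column space of the corresponding rows of $X_{s-1}$. Deleting rows cannot increase a residual sum of squares, so

$$
\|(I_n-P)\phi\|^2\ge\|\phi'\|^2-\|P'\phi'\|^2 .
$$

Condition on $X_{s-1}$ and on all $|\phi_i|$. The signs are then independent and fair, so $\mathbf E\exp(\alpha^T\phi')\le\exp(16\|\alpha\|^2)$ for every vector $\alpha$. With an independent standard normal vector $\gamma$, we obtain

$$
\mathbf Ee^{\|P'\phi'\|^2/128}=\mathbf Ee^{\gamma^TP'\phi'/8}\le\mathbf Ee^{\|P'\gamma\|^2/4}\le2^{p_S/2}.
$$

Thus $\mathbf P(\|P'\phi'\|^2\ge\ell/8)\le2^{p_S/2}e^{-\ell/1024}\le e^{-\ell/2048}$. Jensen's inequality, conditional independence and the triangle inequality now give

$$
\mathbf P(\|v\|^2\le\ell/32)^2\le\mathbf P(\|(I_n-P)\phi\|^2\le\ell/8)\le2e^{-\ell/2048}.
$$

*Step 2: the residual rarely cancels $v$.* Work on the event $\{\|v\|^2>\ell/32\}$, which is determined by $X_s$. We have $\sqrt{T_s}\ge\|v\|+v^Tr/\|v\|$. For $C_0\ge512$ we also have $\sqrt n\zeta\le\|v\|/4$, and so $|v^Th|\le\|v\|^2/4$. Therefore $T_s<\ell/128$ forces $|v^T\epsilon|>\|v\|^2/4$.

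Split $v=v'+v''$, where $v'=(I_n-P)\xi$ and $v''=(I_n-P)\bar g$. Then $\|v''\|\le2\sqrt n\zeta\le\|v\|/2$ and $\|v'\|\le2\|v\|$. Given $X_s$, apply the Fuk–Nagaev inequality at the level $\|v\|^2/8$, with exponent $\nu$ for $v'^T\epsilon$ and exponent $b$ for $v''^T\epsilon$. Together with Step 1, this yields

$$
\mathbf P(T_s<\ell/128)\le Ce^{-c\ell}+\frac C{\ell^\nu}\sum_i\mathbf E|v_i'\epsilon_i|^\nu+\frac C{\ell^b}\sum_i\mathbf E|v_i''\epsilon_i|^b.\tag{11}
$$

*Step 3: the moment sums.* The last sum in (11) is at most

$$
2^b\,\mathbf E\Big[\|v''\|^b\Big(1+\sum_i\omega_{(i)}1\{\omega_{(i)}>1\}\Big)\Big]\le C(n\zeta^2)^{b/2}\ell .
$$

It therefore contributes at most $C(\zeta^2/a)^{b/2}\ell^{1-b/2}$.

For $2\le k\le q$, Rosenthal's inequality given $X_{s-1}$ and the bound $\sum_i|P_{ij}|^k\le1$ show that

$$
\sum_i\mathbf E|(P\xi)_i|^k\le C\,\mathbf E\sum_iP_{ii}^{k/2}+C\sum_j\mathbf E|\xi_j|^k\le C(p_S+\ell).
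$$

Hence $\sum_i\mathbf E|v_i'|^k\le C\ell$. In particular, the part of $\sum_i\mathbf E|v_i'\epsilon_i|^\nu$ on the events $\{\omega_{(i)}\le1\}$ is at most $C\ell$.

For the remaining part, put $\vartheta=b/(q+b-2)$. Since $q\vartheta=2\vartheta+b(1-\vartheta)=\nu$,

$$
|v_i'\epsilon_i|^\nu=(|v_i'|^q\epsilon_i^2)^\vartheta(|\epsilon_i|^b)^{1-\vartheta}\le|v_i'|^q\epsilon_i^2+|\epsilon_i|^b .
$$

Conditioning on $X_s$ and using Condition 2, we see that the part on the events $\{\omega_{(i)}>1\}$ is also at most $C\ell$. If $\omega_s\le1$ almost surely, this part is absent, and we may use the exponent $b$ in place of $\nu$ throughout.

Since $\ell\ge L$ and $a\ge\lambda$, the right side of (11) is at most $C\psi$. This constant does not grow when $C_0$ is increased, and $\psi\le2/L$. So $C\psi\le1/16$ for large $C_0$. ■

**Lemma 5** *Let $p_s=sd$.*

*(i) If, for every $s$, $\mathbf E(r_s\mid\mathcal F_s)=0$ and $\mathbf E(r_s^2\mid\mathcal F_s)$ is a constant $\rho_s$, then*

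$$
t_s=(n-p_{s-1})a_s+d\rho_s.\tag{12}
$$

*(ii) Assume (7). Let the regressors and $e$ be independent standard normal, and let $\mu=\sum_{s\ge2}\sqrt{a_s}\,x_{p_s}$. For each $t\in[2\Lambda,3\Lambda]^{S-1}$ there is a choice $a(t)\in[\lambda,4\lambda]^{S-1}$ with $\mathbf ET=t$, and*

$$
\|a(t)-a(t')\|\le2\|t-t'\|/n .
$$

*Call this distribution $\mathbb P_t$. If $t$ is strictly decreasing, then $U_s(t)=d/t_s$ and $\mathbb P_t\in\mathcal P$.*

**Proof** (i) The residual sum of squares of model $s$ has mean $(n-p_s)\rho_s$, and $\rho_{s-1}=\rho_s+a_s$. Subtracting gives (12).

(ii) Here $\rho_s=1+\sum_{j>s}a_j$. So (12) reads $t-d\mathbf 1=(nI_{S-1}+G)a$, where $G$ has absolute row sums at most $Sd$ and absolute column sums at most $2Sd$. By (7), $Sd\le\Lambda/100\le n/100$. Thus $nI_{S-1}+G$ has an inverse of operator norm at most $2/n$.

The solution satisfies $n\|a\|_\infty\le3\Lambda/0.99$ and $|na_s-(t_s-d)|\le n\|a\|_\infty/100$. Hence $na_s\in[\Lambda,4\Lambda]$. Since $a_s\le4$ and $\rho_s\le5$, Gaussian moments give Conditions 1 and 2 with $\zeta=0$ and $\tau=\tau_0$.

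If $t$ is strictly decreasing, the unconstrained minimizer $(d/t_s)_s$ of $F_t$ is strictly increasing and lies in $(0,1)$. It is therefore $U(t)$, and (Z1) holds. ■

## Appendix B. Proofs of Theorems

From now on $m_s=na_s/256$ and $m_0=n\lambda/256$. Condition 3 and $\sigma\le\tau$ give $m_0\ge\sigma^2Sd$. We write $T=T_1$ and $\hat w=W(T)$ for the first machine, and subscripts on these two vectors denote coordinates. By independence,

$$
\mathbf E\|\bar w-w^*\|^2=\frac1K\mathbf E\|\hat w-\mathbf E\hat w\|^2+\|\mathbf E\hat w-w^*\|^2\ge\frac1K\mathbf E\|\hat w-w^*\|^2.\tag{13}
$$

### Proof of Theorem 1

By Lemmas 3 and 4, Lemma 2 applies on each machine with $V=C(\tau^2+n\zeta^2)$ and $\varrho=C\psi$. By (2), $\bar w-w^*$ is the average of $K$ independent copies of $\Delta_1+\Delta_2$. Hence

$$
\mathbf E\|\bar w-w^*\|^2\le2\mathbf E\|\Delta_1\|^2+\frac2K\mathbf E\|\Delta_2\|^2+2\|\mathbf E\Delta_2\|^2\le C\Big(\Gamma+\frac\psi K+\psi^2\Big).
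$$

If $n\zeta^2\le\tau^2$, then $\Gamma\le2Sd^2/L^3$ and $\zeta^2/\lambda\le1/L$. It follows that $\psi\le2L^{1-\nu}$ and $\psi^2\le4L^{-10/3}$, which proves (4). The last assertion follows from the last assertion of Lemma 4 and $b\ge4$. ■

### Proof of Corollary 1

By orthogonality,

$$
\mathbf E\Big(\mu-\sum_sw_sf_s\Big)^2=\mathbf E(\mu-f_S)^2+\sum_{s\ge2}a_su_s^2 .
$$

So $\bar\lambda$ is the minimum of $2\sum a_su_s^2/\sum(u_s-u_{s-1})^2$ over nonzero real vectors $(u_2,\dots,u_S)$, with $u_1=0$. The denominator is at most $4\|u\|^2$, which gives $\bar\lambda\ge\lambda/2$. Coordinate vectors give $\bar\lambda\le2\lambda$.

Let $h=\mathbf E(\delta\mid X_{1,s})$. The first matrix in (Z3) dominates $hh^T$, so $\sum_ih_i^2\le\sigma_n^2$ almost surely. The trace of the second matrix gives $\mathbf E(\|\delta\|^4\mid X_{1,s})\le n^2\sigma_n^2$. By Jensen's inequality, $\sum_i\mathbf E(\delta_i^2\mid X_{1,s})\le n\sigma_n$ almost surely.

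If a sum of $n$ i.i.d. variables is almost surely at most $x$, then each of them is almost surely at most $x/n$. Therefore

$$
|\mathbf E(r_s\mid\mathcal F_s)|^2\le\sigma_n^2/n,\qquad \mathbf E(r_s^2\mid\mathcal F_s)\le\sigma^2+\sigma_n .
$$

The trace bound for a single $n$, combined with (Z2), also gives $\mathbf E\mu^4<\infty$. Thus $\mathbf Er_s^4$ and $\mathbf E|g_s|^{\eta+2}$ are uniformly bounded.

Take $q=\eta+2$ and $b=4$, so that $\nu-1=\kappa$. Take $\zeta^2=\sigma_n^2/n$ and $\tau^2=M\sigma_n/\lambda$. Since $\lambda\le\mathbf E\mu^2$ and $\sigma_n$ is bounded below, Conditions 1 and 2 hold for a large constant $M$. We have $L=1/(M\varepsilon_n)$. By (Z4), $Sd/L\to0$ and $\zeta^2/\lambda\to0$, so Condition 3 holds for large $n$.

Now $\Gamma=O(Sd^2\varepsilon_n^2/n)$ and

$$
\psi=O\{\varepsilon_n^\kappa+(\zeta^2/\lambda)^2\varepsilon_n\}=o(\varepsilon_n),
$$

so (3) gives (5). The two terms of (1) are at least of order $S^2p_S\varepsilon_n/K$ and $S^4p_S^2\varepsilon_n^2$. Since $d\le p_S$, the bound (5) is of smaller order.

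If $\sigma_n=O(1)$, then $n\zeta^2\le\tau^2$ for large $M$. Hence $\psi=O(\varepsilon_n^\kappa)$, which gives (6). The last assertion uses $2\kappa>3$. ■

### Proof of Theorem 2

The upper bound is (4). We prove the two lower bounds separately.

*The term $Sd^2/\Lambda^3$.* We use nearly tied pairs of blocks, with wide gaps between the pairs. For a large constant $M$, take $\mathbb P_t$ with

$$
t_s=3\Lambda-\lfloor s/2\rfloor M\sqrt\Lambda-1\{s\text{ is odd}\}.
$$

If $C_1$ is large relative to $M$, this sequence is strictly decreasing and lies in $[2\Lambda,3\Lambda]$. Lemma 3 gives $\operatorname{Var}T_j\le C\Lambda$ for all $j$.

Fix an even $s<S$. Let $\mathcal A$ be the event that the following three conditions hold:

- $T_i\ge T_s$ for all $2\le i<s$;
- $T_j\le T_{s+1}$ for all $j>s+1$;
- $T_s,T_{s+1}\in[\Lambda,4\Lambda]$.

For such $i$ and $j$, we have $t_i-t_s\ge(s-i)M\sqrt\Lambda/4$ and $t_{s+1}-t_j\ge(j-s-1)M\sqrt\Lambda/4$. Chebyshev's inequality and the convergence of $\sum k^{-2}$ give $\mathbf P(\mathcal A^c)\le C/M^2+C/\Lambda$.

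On $\mathcal A$, Lemma 1(ii) gives $\hat w_s\ge d(T_s-T_{s+1})_+/(16\Lambda^2)$. By the Cauchy–Schwarz inequality,

$$
\mathbf E\hat w_s\ge\frac d{16\Lambda^2}\Big\{\mathbf E(T_s-T_{s+1})_+-C\sqrt{\Lambda\,\mathbf P(\mathcal A^c)}\Big\}.\tag{14}
$$

Let $D=P_s-P_{s-1}$, and let $\boldsymbol e$ be the error vector. The reflection $\boldsymbol e\mapsto\boldsymbol e-2D\boldsymbol e$ preserves the law of the data. It leaves $T_{s+1}$ unchanged and changes $T_s$ by $-4\boldsymbol\mu^TD\boldsymbol e$. Hence

$$
\mathbf E|T_s-T_{s+1}|\ge2\mathbf E|\boldsymbol\mu^TD\boldsymbol e|\ge\mathbf E\|D\boldsymbol\mu\|\ge\mathbf E\sqrt{T_s}-\sqrt d\ge\sqrt\Lambda/2 .
$$

The last step uses $\mathbf P(T_s\ge\Lambda)\ge1-C/\Lambda$ and (7). Since $t_s>t_{s+1}$, it follows that $\mathbf E(T_s-T_{s+1})_+\ge\sqrt\Lambda/4$.

Choose $M$, and then $C_1$, large. Then (14) gives $\mathbf E\hat w_s\ge cd\Lambda^{-3/2}$, whereas $w_s^*=d/(t_st_{s+1})\le d\Lambda^{-2}$. There are $\lfloor(S-1)/2\rfloor$ such indices $s$. So the squared bias in (13) is at least $cSd^2/\Lambda^3$.

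*The term $1/(K\Lambda^{\nu-1})$.* We may assume that $Sd^2\Lambda^{-3}\le\Lambda^{1-\nu}$, since otherwise the first bound suffices. Then $d\le\Lambda^{2-\nu/2}$. We construct a distribution under which one rare observation cancels the signal of the last block. Put

$$
B_0=\Lambda^{\nu/b},\qquad A=\Lambda/B_0,\qquad B=A+(n-1)\lambda/A,\qquad \alpha=\lambda A^{-q}.
$$

Since $q\ge b\ge4$, direct calculation gives

$$
1\le A\le\sqrt\Lambda\le B_0,\quad A^q=B_0^{b-2},\quad B_0/2\le B\le2B_0,\quad n\alpha\le\Lambda^{-1/3},\quad B^2d\le4\Lambda^2.\tag{15}
$$

Let the first $p_{S-1}$ regressors be i.i.d. standard normal. Independently of them, draw the last block $x'\in\mathbb R^d$ and the error $e$ as follows.

- With probability $1-\alpha$ the observation is *ordinary*: $x'\sim N(0,\lambda I_d)$ and $e\sim N(0,1)$ are independent.
- With probability $\alpha$ it is *special*: $x'=(\gamma/B,\pm A)$, with $\gamma\sim N(0,I_{d-1})$ and an independent fair sign. Independently of these, $e$ equals each of $B$ and $-B$ with probability $1/(2B^2)$, and is zero otherwise.

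Put $a=\mathbf E(x_d')^2\in[\lambda,2\lambda]$ and $\mu=\sqrt a\sum_{s=2}^{S-1}x_{p_s}+x_d'$.

We check that this distribution lies in $\mathcal P$. The design has full rank almost surely, $\mathbf E(e\mid x)=0$, $\mathbf E(e^2\mid x)=1$, and all $a_s$ equal $a$. The $g_s$ with $s<S$ are Gaussian, and $\mathbf E|g_S|^q\le C\lambda^{q/2}+\alpha A^q\le C\lambda$.

The variable $\omega_S$ is a constant on ordinary observations and equals $B^{b-2}$ on special ones. By (15), $\alpha B^{b-2}\le C\lambda$. For $s<S$, the residual $r_s$ is centered and independent of $\mathcal F_s$, with $\mathbf E|r_s|^b\le C$. So Conditions 1 and 2 hold with $\tau=\tau_0$ and $\zeta=0$.

By (12), $t_s-t_{s+1}=2da>0$ and $t_S\ge\Lambda/2$. Hence (Z1) holds and $U_S(t)\le2/C_1$.

Let $\mathcal B$ be the event that the first machine has exactly one special observation, and that this observation has $(x_d',e)=(A,-B)$. By (15),

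$$
\mathbf P(\mathcal B)=\frac{n\alpha(1-\alpha)^{n-1}}{4B^2}\ge c\Lambda B_0^{-b}=c\Lambda^{1-\nu}.
$$

Condition on $\mathcal B$ and on the position of the special observation. Let $H$ be the $n\times d$ matrix of the last block, let $\chi\in\mathbb R^n$ hold the values of $x_d'+e$, and put $P=P_{S-1}$. Then

$$
T_S\le\frac{\|H^T(I_n-P)\chi\|^2}{\lambda_{\min}\{H^T(I_n-P)H\}}.\tag{16}
$$

The vector $H^T\chi$ has mean zero, because $(n-1)\lambda+A(A-B)=0$. Summing over the independent rows gives

$$
\mathbf E\|H^T\chi\|^2\le C\Lambda d,\qquad \mathbf E\|H\|_F^2\le3\Lambda d,\qquad \mathbf E\|\chi\|^2\le2n+B^2,
$$

where $\|\cdot\|_F$ is the Frobenius norm.

Given $(H,\chi)$, the law of $P$ is rotation invariant. Since $\sum_{i,j}P_{ij}^2\le Sd$, we have $\mathbf EP_{12}^2\le2Sd/n^2$. Split each column of $H$ into its parts parallel and orthogonal to $\chi$. This gives

$$
\mathbf E\big(\|H^T(I_n-P)\chi\|^2\mid H,\chi\big)\le2\|H^T\chi\|^2+4\|H\|_F^2\|\chi\|^2Sd/n^2 .
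$$

By (7) and (15), $(n+B^2)Sd\le Cn^2$. Apply Markov's inequality to each of the last four moment bounds, with failure probability $0.1$. The numerator of (16) is then at most $C\Lambda d$ with probability at least $0.6$.

Deleting the special row can only decrease the matrix in the denominator of (16). What remains is $\lambda$ times a $d\times d$ standard Wishart matrix with $n-1-p_{S-1}\ge0.99n$ degrees of freedom, and $d\le n/100$. So the denominator is at least $\Lambda/4$ with probability at least $0.9$.

It follows that $T_S\le Cd$ with conditional probability at least $1/2$. On that event Lemma 1(i) gives $U_S(T)\ge c$, where $c$ does not depend on $C_1$. For large $C_1$ we get $|\hat w_S-w_S^*|\ge c/2$. Thus $\mathbf E\|\hat w-w^*\|^2\ge c\Lambda^{1-\nu}$, and (13) completes the proof. ■

### Proof of Theorem 3

In this proof, constants may depend on the distribution and the models. If the $\omega_s$ are bounded, enlarge $\tau$ so that $\omega_s\le\tau^b$. Then in either case, Lemmas 3 and 4 and Theorem 1 give

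$$
\operatorname{Var}T_s=O(n),\qquad \mathbf P(T_s<m_s)=O(n^{-3}),\qquad \mathbf E\|\hat w-w^*\|^2=O(n^{-3}).\tag{17}
$$

Since $\zeta=0$, the terms $\|Pg\|^2$, $\|Dr\|^2$ and $(Pg)^Tr$ arising in (10) are bounded in $L_1$. Up to a remainder bounded in $L_1$, $T_s$ is therefore a sum of $n$ i.i.d. copies of $g_s^2+2g_sr_s$.

This variable has mean $a_s$ and finite variance. It equals $2g_se$ plus a function of $x$, and the $g_s$ are mutually orthogonal. Hence

$$
t=na+O(1),\qquad \frac{T-t}{\sqrt n}\Rightarrow N(0,\Omega),\qquad \Omega\succeq4\sigma^2\operatorname{diag}(a_2,\dots,a_S),\tag{18}
$$

where $a=(a_2,\dots,a_S)$.

*Tied case.* The upper bound follows from (17) and Jensen's inequality. Suppose that $a_s/d_s=a_{s+1}/d_{s+1}$. By (18), the event

$$
\Big|\frac{T_j-na_j}{d_j\sqrt n}+3j\Big|<1\quad\text{for all }j
$$

has probability bounded away from zero. On this event, $T_j/d_j$ decreases in steps of at least $\sqrt n$. So $U_j(T)=\sigma^2d_j/T_j$ and $\hat w_s\ge cn^{-3/2}$. Since $\hat w_s\ge0$ always, $\mathbf E\hat w_s\ge cn^{-3/2}$.

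On the other hand, $W_s(na)=0$, so Lemma 1(iii) and (18) give $w_s^*=O(n^{-2})$. The squared bias in (13) is thus at least $cn^{-3}$.

*Strict case.* Let $\mathcal A=\{\max_s|T_s-t_s|\le\beta n\}$ for a small constant $\beta>0$. Then $\mathbf P(\mathcal A^c)=O(1/n)$. On $\mathcal A$ we have $T_s\ge m_s$ for all $s$, and the constraints are inactive. So on $\mathcal A$,

$$
U_s(T)-U_s(t)=\sigma^2d_s\Big(\frac1{T_s}-\frac1{t_s}\Big)=\frac{\sigma^2d_s}{t_s^2}\Big\{-(T_s-t_s)+\frac{(T_s-t_s)^2}{T_s}\Big\}.\tag{19}
$$

By (18), $n^{3/2}(\hat w_S-w_S^*)$ has a nondegenerate normal limit. Fatou's lemma, applied to the difference of two independent copies, gives $\operatorname{Var}\hat w_S\ge cn^{-3}$. Together with (17), this shows that the variance term in (13) is of exact order $1/(Kn^3)$.

We next bound the bias from above. By the Cauchy–Schwarz inequality,

$$
|\mathbf E(T_s-t_s)1_{\mathcal A}|=|\mathbf E(T_s-t_s)1_{\mathcal A^c}|=O(1).
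$$

So (19) gives $\mathbf E(\hat w-w^*)1_{\mathcal A}=O(n^{-2})$. In the notation of Lemma 2, $\|\Delta_1\|\le C/n$ by Lemma 1(i), and $\mathbf E\|\Delta_2\|=O(n^{-3})$. Hence $\mathbf E\|\hat w-w^*\|1_{\mathcal A^c}=O(n^{-2})$ as well.

For the lower bound on the bias, put $T'=\max(T_S,m_S)$. Lemma 1(i) gives $U_S(T)\ge\sigma^2d_S/T'$. The algebraic identity in (19) then yields

$$
\mathbf EU_S(T)-U_S(t)\ge\frac{\sigma^2d_S}{t_S^2}\Big\{\mathbf E\frac{(T'-t_S)^2}{T'}-\mathbf E(T'-T_S)\Big\}.
$$

The last expectation is $O(n^{-2})$ by (17). By (18) and Fatou's lemma, the first has lower limit at least $\Omega_{SS}/a_S>0$. The bias is therefore of exact order $n^{-2}$, and (13) completes the proof. ■

### Proof of Theorem 4

*Upper bound.* Let $\varrho_0=C\psi\le1/16$ be the bound in Lemma 4. If $\bar T_s<m_s$, then more than half of the machines have $T_{k,s}<2m_s=na_s/128$. So for $K\ge2$,

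$$
\mathbf P(\bar T_s<m_s)\le2^K\varrho_0^{\lfloor K/2\rfloor+1}\le64\cdot2^{-K}\varrho_0^2 .
$$

Apply Lemma 2 to $\bar T$ with this value of $\varrho$ and with $V=C(\tau^2+n\zeta^2)/K$. In view of (2), this proves (9).

If $n\zeta^2\le\tau^2$, then $\Gamma\le2Sd^2/L^3$ and $\psi^2\le4L^{-3}$, as in the proof of Theorem 1. This gives the bound $CSd^2/(KL^3)$.

*Lower bound.* We use Assouad's method (see Tsybakov, 2009, Chapter 2). Put $\beta=\sqrt{\Lambda/K}$. Choose a bit $\epsilon_s\in\{0,1\}$ for each even $s<S$, set $\epsilon_s=0$ for all other $s$, and let

$$
t_s=3\Lambda-(2s-\epsilon_s)\beta .
$$

By (7), every such $t$ is strictly decreasing and lies in $[2\Lambda,3\Lambda]^{S-1}$. So $\mathbb P_t\in\mathcal P$. For even $s<S$, the entry $w_s^*=d/t_{s+1}-d/t_s$ depends only on $\epsilon_s$. Its two values differ by at least $d\beta/(9\Lambda^2)$.

Suppose that $t$ and $t'$ differ in one bit. By Lemma 5, the Kullback–Leibler divergence between the two laws of the full sample is

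$$
\frac N2\sum_s\Big(\sqrt{a_s(t)}-\sqrt{a_s(t')}\Big)^2\le\frac N{8\lambda}\cdot\frac{4\beta^2}{n^2}=\frac12 .
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Averaged over these two laws, the mean squared error of any estimator of the corresponding entry $w_s^*$ is therefore at least $\frac18\{d\beta/(9\Lambda^2)\}^2$. Average over all choices of bits and sum over the even $s<S$. This gives

$$
\sup_{\mathcal P}\mathbf E\|\check w-w^*\|^2\ge\frac18\Big\lfloor\frac{S-1}2\Big\rfloor\frac{d^2\beta^2}{81\Lambda^4}\ge\frac{cSd^2}{K\Lambda^3}.\qquad\blacksquare
$$
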